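\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\p{\partial}
\def\F{\mathcal F}
\def\U{\mathcal U}
\def\K{\mathcal K}
\def\NN{\mathcal N}
\def\one{\mathbf 1}
\def\dd{\,\mathrm d}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Coarsening of pseudo-equilibria and the long-time behaviour of the strongly inhibitory NNLIF model with large delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
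Large populations of neurons are often modelled by the nonlinear noisy leaky integrate and fire (NNLIF) equation. Cáceres, Cañizo and Ramos-Lora proposed that, for a large delay $d$, its solutions follow a discrete sequence of pseudo-equilibria. We study for how long this holds, and what happens afterwards. We assume that inhibition is strong enough for the sequence to have a 2-cycle, and that the reset and firing potentials satisfy $V_R+V_F\ge0$. The sequence then predicts that every pattern of high and low activity repeats forever. We prove instead that a generic pattern with finitely many phases coarsens: as $d\to\infty$, its shortest phase, of length $ld$, disappears at time $\exp(\kappa ld+o(d))$. We also classify the final states. Consider a solution with bounded data whose firing rate once stays away from equilibrium for a fixed fraction of the delay. For large $d$ it either converges to a periodic solution of period $2d+O(1)$, or ends up permanently close to a square wave of period $2d/m$, with $m\ge3$ odd. If the fraction exceeds $1/3$ only the first case occurs, and the constant $1/3$ is optimal.
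\end{abstract}

\tableofcontents

\section{Introduction}

Delayed inhibition is one of the basic mechanisms by which a population of irregularly firing neurons produces a collective rhythm \cite{BH}. A standard setting in which to study it is the \emph{nonlinear noisy leaky integrate and fire (NNLIF)} model; see \cite{CCP} and the survey \cite{CR}. This article asks which slow rhythms the model can sustain when the delay is large, which of them a given history selects, and how long the selection takes.

\paragraph{The NNLIF PDE model.}
The probability density $p(v,t)$ of neurons with potential $v\le V_F$ and the firing rate $N(t)$ satisfy
\begin{equation}\label{eq:nnlif}
\begin{cases}
\p_tp+\p_v[(-v+bN(t-d))p]-\p_v^2p=\delta(v-V_R)N(t),\\
p(V_F,t)=0,\qquad N(t)=\NN p(t):=-\p_vp(V_F,t).
\end{cases}
\end{equation}
Here $V_R<V_F$ are the reset and firing potentials, $d>0$ is the delay and $b<0$ is the connectivity parameter.

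Let $Y$ be the space with norm $\|q\|_Y=\operatorname{ess\,sup}_{v\le V_F}e^{-v}|q(v)|$. Let $X$ consist of the continuous $q\in Y$ which vanish at $V_F$, are $C^1$ on $(-\infty,V_R]$ and on $[V_R,V_F]$, and have finite norm $\|q\|_X=\|q\|_Y+\|q'\|_\infty$. Our data are a probability density $p_0\in X$ and a continuous history $N^0\ge0$ on $[-d,0]$ with $N^0(0)=\NN p_0$. We call $\|p_0\|_X+\|N^0\|_\infty$ their \emph{size}.

\paragraph{The pseudo-equilibria sequence.}
If $N(t-d)$ is replaced by a constant $N$, the equation becomes linear. Its stationary density is the \emph{pseudo-equilibrium} associated to $N$, and it fires at the rate
\[
f(N)=\frac1{I(N)},\qquad I(N)=\int_0^\infty e^{-s^2/2-sbN}\,\frac{e^{sV_F}-e^{sV_R}}s\dd s .
\]
Cáceres, Cañizo and Ramos-Lora \cite{CCR} proposed that, for large $d$, each delay interval amounts to one application of $f$. They showed that $f$ is decreasing, and that there is $b^*<0$ such that its fixed point $N^*$ satisfies $f'(N^*)<-1$ when $b<b^*$. Throughout the paper we assume
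\begin{equation}\label{eq:H}
b<b^*,\qquad V_R+V_F\ge0 .
\end{equation}
The second condition holds whenever the reset potential is above the resting potential $0$, as in \cite{CCR}. We will see that $f$ then has exactly one 2-cycle $\{N^-,N^+\}$.

Take a history $N^0(t)=\beta(t/d)$. Iterating $f$ pointwise drives it to $N^+$ where $\beta>N^*$ and to $N^-$ where $\beta<N^*$, the two values being exchanged after each delay. The discrete system therefore has a continuum of periodic patterns, and it cannot tell which of them survive in \eqref{eq:nnlif}.

\paragraph{Known results on the PDE.}
Solutions are global in time \cite{CGGS,CRSS}. Without delay, convergence to equilibrium for every $b<0$ was recently proved in \cite{Bh,flux}. With delay, linear stability criteria are given in \cite{local}, and periodic solutions of an approximate model are found in \cite{IRSS}. In \cite{CCR} the link with the pseudo-equilibria is proved for small $|b|$, under some additional hypotheses. For $b<b^*$ it is conjectured there, on numerical grounds, that constant histories lead to a periodic solution of period $2d+\epsilon$.

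The closest result to ours is due to Rieutord and Salort \cite{RS}. For $b<0$, $0<V_R<V_F$ and constant histories, they show that as $d\to\infty$ the solution follows the pseudo-equilibria sequence, in $L^1$ in time, during any fixed number of delays. The phenomena studied here take place on much longer time scales.

\paragraph{Main results.}
For odd $m$ let $W_m$ be the square wave of period $2/m$ given by $W_m(\tau)=N^+$ if $\lfloor m\tau\rfloor$ is even, and $W_m(\tau)=N^-$ otherwise. Under \eqref{eq:H}, for data of bounded size and $d$ large, we prove the following.
\begin{enumerate}
\item \emph{Classification} (Theorem \ref{thm:class}). Suppose that $N$ keeps a fixed distance from $N^*$ on one interval of length $ld$, with $l>0$ fixed. Then either the solution converges to a particular periodic solution, whose period is $2d+\epsilon+o(1)$, or it eventually stays close to the translates of $W_m(t/d)$, for an odd $m$ with $3\le m\le1/l$.
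\item \emph{The one-third rule} (Corollary \ref{cor:third}). If $l>1/3$ the solution converges to that periodic solution, whatever the rest of its history. The constant $1/3$ cannot be lowered.
\item \emph{Coarsening} (Theorem \ref{thm:coarse}). For a generic profile $\beta$ with finitely many crossings of $N^*$, the phases of high and low activity disappear one at a time, the shortest first. A phase of length $ld$ does so at time $\exp(\kappa ld+o(d))$, with the constant $\kappa>0$ of Definition \ref{def:kappa}.
\end{enumerate}
The conjecture of \cite{CCR} just mentioned corresponds to the case $l=1$ of the second result.

\paragraph{Main ideas.}
A reflection about $(V_R+V_F)/2$ shows that the firing rate depends monotonically on the whole past of the input, so that \eqref{eq:nnlif} is a monotone system with negative feedback in the spirit of \cite{AS}. Over two delays it acts as a bistable, order-preserving recursion. Its rising and falling fronts have the same speed, and so they move relative to each other only through their exponentially small tails. We prove two rules with matching exponents. A phase of length $ld$ survives for a time $e^{\kappa ld-o(d)}$. For any $l'<l$, within a time $e^{\kappa l'd+o(d)}$ it invades whatever lies on one side of it until it meets an opposite phase of length $l'd$. The classification follows by applying these rules to the longest phase that ever appears.

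This picture has well-known antecedents. For scalar delay equations, square waves and their transition layers go back to \cite{MPN}, and metastable oscillations are studied in \cite{Ni,GMP}. Our classification resembles the Morse decomposition of \cite{MP}, which rests on a count of sign changes for which we know no analogue in \eqref{eq:nnlif}. The elimination of the shortest phase is familiar from the Allen--Cahn equation \cite{CP,Ch04}. Our barriers adapt those of Fife and McLeod \cite{FM} and the squeezing method of Chen \cite{Ch97}.

\paragraph{Organisation of the paper.}
Section \ref{sec:response} reduces \eqref{eq:nnlif} to an equation for the firing rate. Section \ref{sec:layers} constructs the transition layers, and Section \ref{sec:periodic} the periodic solution which appears in our statements. The main theorems are stated and proved in Section \ref{sec:global}. Section \ref{sec:conclusions} gathers conclusions and open questions, and an appendix contains the linear estimates.

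\section{Firing rate sequence and response to a prescribed input}\label{sec:response}

We write $V_M=(V_R+V_F)/2\ge0$, $\Delta=(V_F-V_R)/2$ and $f^n$ for the iterates of $f$. The uniqueness of the 2-cycle was observed numerically in \cite{CCR}. We obtain it from the Schwarzian derivative, as in \cite{Si}.

\begin{lem}\label{lem:cycle}
The map $f^2$ has exactly three fixed points $N^-<N^*<N^+$ in $[0,\infty)$. They satisfy $f(N^\pm)=N^\mp$ and $f'(N^+)f'(N^-)<1$. The sequence $f^{2n}(y)$ tends monotonically to $N^-$ if $y<N^*$, and to $N^+$ if $y>N^*$.
\end{lem}

\begin{proof}
The Schwarzian derivative of $f$ equals that of $I$, which is $b^2(\mathbb Es^2-\frac32(\mathbb Es)^2)$. The expectation refers to the probability density $w$ on $(0,\infty)$ proportional to $e^{-s^2/2+as}\sinh(\Delta s)$, with $a=V_M-bN\ge0$. We claim that this quantity is negative.

Suppose $\Delta^2\ge2$. Since $(\log w)''\le-1$, the variance is at most $1$ by the Brascamp--Lieb inequality \cite{BL}. From $\int w'=0$ we get $\mathbb Es=a+\Delta\,\mathbb E\coth(\Delta s)>\sqrt2$, and the claim follows.

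Suppose $\Delta^2<2$. Then $(\log(w/s))''\le-1+\Delta^2/3<0$. Let $w_1$ be the density proportional to $se^{-cs}$ with the same mean as $w$. The difference $w-w_1$ has signs $-,+,-$, changing at two points $s_1,s_2$, so $\int(s-s_1)(s-s_2)(w-w_1)<0$. Hence $\mathbb Es^2<\int s^2w_1=\frac32(\mathbb Es)^2$.

Thus $f^2$ has negative Schwarzian derivative, that is, $((f^2)')^{-1/2}$ is strictly convex. As $f^2$ is increasing and bounded, $f^2(0)>0$ and $(f^2)'(N^*)>1$, there is a fixed point on each side of $N^*$. The derivative equals $1$ between any two fixed points, and it can do so at most twice. So there are exactly three, and $(f^2)'<1$ at the outer ones. The remaining assertions follow.
\end{proof}

Fix $M\ge f(0)+1$ and let $\U=C(\R;[0,M])$. Positive constants $C,c$ may depend on $b,V_R,V_F,M$, but never on $d$. For $u\in\U$ let $U_u(t,s)$ be the evolution operator of
\begin{equation}\label{eq:linear}
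\p_tq+\p_v[(-v+bu(t))q]-\p_v^2q=\delta(v-V_R)\NN q,\qquad q(V_F,t)=0 .
\end{equation}
Let $Y_0\subset Y$ be the subspace of functions with zero integral. The next lemma is proved in the appendix.

\begin{lem}\label{lem:linear}
The operators $U=U_u(t,s)$ preserve sign and mass, and $U_u(s+1,s)$ is compact on $Y$. There are $C,\lambda>0$ such that for all $u\in\U$ and $t>s$
\begin{gather*}
\|Uq\|_Y+\min(1,t-s)^{1/2}\|\p_vUq\|_Y\le C\|q\|_Y,\qquad\|Uq\|_X\le C\|q\|_X,\\
\|Uq\|_Y+(t-s)^{1/2}\|\p_vUq\|_Y\le Ce^{-\lambda(t-s)}\|q\|_Y\quad\text{if }q\in Y_0 .
\end{gather*}
\end{lem}

Hence $P_u(t)=\lim_{s\to-\infty}U_u(t,s)q$ exists and is the same for all probability densities $q\in Y$. Both $P_u(t)$ and $\p_vP_u(t)\in Y_0$ are uniformly bounded in $Y$. We define the \emph{response} to the input $u$ by
\[
\F u(t)=\NN P_u(t).
\]
The map $\F$ commutes with translations, and $\F u(t)$ depends only on the values of $u$ on $(-\infty,t]$. For a constant input, $P_N$ is the pseudo-equilibrium and $\F N=f(N)$. Duhamel's formula reads
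\begin{equation}\label{eq:duhamel}
U_{\tilde u}(t,s)-U_u(t,s)=|b|\int_s^t(\tilde u-u)(r)\,U_u(t,r)\,\p_vU_{\tilde u}(r,s)\dd r .
\end{equation}
Letting $s\to-\infty$ gives a formula for $P_{\tilde u}-P_u$, and in particular
\begin{equation}\label{eq:k}
\begin{gathered}
\F\tilde u(t)-\F u(t)=-\int_{-\infty}^tk_{u,\tilde u}(t,s)(\tilde u-u)(s)\dd s,\\
k_{u,\tilde u}(t,s):=|b|\,\NN U_u(t,s)\big(-\p_vP_{\tilde u}(s)\big).
\end{gathered}
\end{equation}
To find the sign of this kernel we extend functions by zero beyond $V_F$ and use the cone
\[
\K=\Big\{q\in Y:\ q\ge0\text{ on }[V_M,V_F],\quad\int_{V_M-x}^{V_M+x}q\dd v\ge0\text{ for all }x>0\Big\}.
\]

\begin{lem}[Reflection]\label{lem:cone}
Let $u,\tilde u\in\U$.
\begin{enumerate}
\item $-\p_vP_u(t)\in\K$ for all $t$.
\item Let $q$ solve \eqref{eq:linear} with the additional source $-a(t)\p_vP_{\tilde u}(t)$, where $a\ge0$ is continuous. If $q(s)\in X\cap\K$, then $q(t)\in\K$, and hence $\NN q(t)\ge0$, for all $t\ge s$.
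\end{enumerate}
\end{lem}

\begin{proof}
For part 1, let $p$ solve \eqref{eq:linear} starting at time $s$ from a smooth probability density with compact support in $(-\infty,V_R)$, and put $q=-\p_vp$. Then $q(s)\in\K$, and it suffices to show that $q$ stays in $\K$. In both parts we may take $s=0$, and we set
\[
A(x,t)=\int_{V_M-x}^{V_M+x}q\dd v,\qquad B(x,t)=q(V_M+x,t),\qquad\alpha(t)=V_M-bu(t)\ge0 .
\]
With $j=1$ in part 1 and $j=0$ in part 2, a direct computation gives
\begin{align*}
A_t&\ge A_{xx}+(x-\alpha)A_x+jA+2\alpha B\one_{x<\Delta}&&(x>0),\\
B_t&\ge B_{xx}+(x+\alpha)B_x+(j+1)B&&(0<x<\Delta),
\end{align*}
together with $A(0,t)=0$, $A_x(0,t)=2B(0,t)$ and $B(\Delta,t)\ge0$. In part 1 the only term dropped is $2(\NN p)\delta(x-\Delta)\ge0$, in the first line. In part 2 the loss at $V_F$ and the gain at $V_R$ cancel in $A$, and the terms dropped come from the source, which lies in $\K$ by part 1.

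Let $\chi(x)=(1-e^{-Rx})/R$ with $R=4\sup\alpha+4$. For large $K>2$ we have $K\chi\ge\chi''+x\chi'+\chi+2\sup\alpha$ on $[0,\infty)$, as one sees by treating $e^{-Rx}\ge1/2$ and $e^{-Rx}<1/2$ separately. So for $\iota>0$ the functions $\tilde A=A+\iota e^{Kt}\chi$ and $\tilde B=B+\iota e^{Kt}$ satisfy the same two differential inequalities.

As long as $\tilde B\ge0$ on $[0,\Delta]$, the scalar maximum principle gives $\tilde A\ge0$. Hence $2\tilde B(0,t)=\tilde A_x(0,t)+\iota e^{Kt}\ge\iota$, and the maximum principle for $\tilde B$ gives $\tilde B\ge\iota/2$. Thus $\tilde B$ never vanishes. We conclude by letting $\iota\to0$.
\end{proof}

\begin{prop}\label{prop:kernel}
There is $K>0$ such that for all $u,\tilde u\in\U$, all $t$ and almost all $s<t$
\begin{equation}\label{eq:k1}
ce^{-K(t-s)}\le k_{u,\tilde u}(t,s)\le C(t-s)^{-1/2}e^{-\lambda(t-s)} .
\end{equation}
If $u,\tilde u$ are replaced by inputs which differ from them by at most $\eta$ on $[s-R,t]$, then $k_{u,\tilde u}(t,s)$ changes by at most $C(\eta+e^{-\lambda R})(t-s)^{-1/2}$.
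\end{prop}

\begin{proof}
The upper bound and the last assertion follow from Lemma \ref{lem:linear} and \eqref{eq:duhamel}.

For $a\ge0$ continuous with compact support, let $q$ be the solution in part 2 of Lemma \ref{lem:cone} which vanishes at early times. Then $|b|\NN q(t)=\int k_{u,\tilde u}(t,s)a(s)\dd s$, so $k\ge0$. Therefore $\F$ reverses order, and $f(M)\le\F\tilde u\le f(0)$.

The function $-\p_vP_{\tilde u}(V_M+x,t)$ is a nonnegative supersolution of $\p_t-\p_x^2-(x+V_M-b\tilde u)\p_x$ on $(0,\Delta)\times\R$, and it is at least $f(M)$ at $x=\Delta$. Comparing from time $-\infty$, it lies above the subsolution $f(M)x/\Delta$. Now let $\chi(x)=c_1x^2(e^{R(\Delta-x)}-1)$. For large $R$ the expression $\chi''+(x+\alpha)\chi'$ is positive near both endpoints, so it is at least $-K\chi$ on $[0,\Delta]$ for some $K$. For small $c_1$ we also have $\chi\le f(M)x/\Delta$. Then $\chi(x)\int_{-\infty}^te^{-K(t-s)}a(s)\dd s$ is a subsolution of the equation for $q(V_M+x,t)$. Comparing slopes at $x=\Delta$ gives the lower bound.
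\end{proof}

In particular $\F$ maps $\U$ to itself, and for $y\in[0,M]$
\begin{equation}\label{eq:track}
\pm(u-y)\ge0\text{ on }[t-R,t]\quad\Longrightarrow\quad\pm\big(\F u(t)-f(y)\big)\le Ce^{-\lambda R}.
\end{equation}
We define the \emph{residual} of $N\in\U$ by $r_N(t)=N(t)-\F N(t-d)$. If $r_N\equiv0$, then $N$ and $p(t)=P_N(t-d)$ solve \eqref{eq:nnlif}. Conversely, solve \eqref{eq:nnlif} by steps of length $d$, and extend $N$ by a constant to $(-\infty,-d]$.

\begin{lem}\label{lem:reduction}
For each $B>0$ there are $M$ and $C$, independent of $d$, such that every solution with data of size at most $B$ satisfies $N\in\U$ and
\begin{equation}\label{eq:residual}
|r_N(t)|\le\|p(t)-P_N(t-d)\|_X\le Ce^{-\lambda t},\qquad t\ge0 .
\end{equation}
Moreover there is $B_0$, independent of $d$, such that any solution, restarted at a sufficiently late time, has data of size at most $B_0$.
\end{lem}

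\begin{proof}
The function $P_N(-d)$ is the pseudo-equilibrium of a constant in $[0,B]$, so it is at least $c_B(V_F-v)$ on $[V_R,V_F]$. Also $p_0\le B(V_F-v)$ and $\int p_0=1$. Hence $C_BP_N(-d)-p_0\in\K$ for a large $C_B$. Lemma \ref{lem:cone} with $a=0$, applied on bounded time intervals, gives $N(t)\le C_B\F N(t-d)\le C_Bf(0)$. Now \eqref{eq:residual} follows from Lemma \ref{lem:linear}. It implies that $N\le f(0)+1$ eventually. From then on Lemma \ref{lem:linear} applies with $M=f(0)+1$, and it bounds $\limsup\|p(t)\|_X$ independently of the solution.
\end{proof}

\section{Transition layers between the two pseudo-equilibria}\label{sec:layers}

The map $H=\F\circ\F$ preserves order, and
\[
H\tilde u(t)-Hu(t)=\int_{-\infty}^th_{u,\tilde u}(t,y)(\tilde u-u)(y)\dd y,\qquad h_{u,\tilde u}(t,y)=\int_y^tk_{\F u,\F\tilde u}(t,s)k_{u,\tilde u}(s,y)\dd s .
\]
Proposition \ref{prop:kernel} gives
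\begin{gather}
c(t-y)e^{-K(t-y)}\le h_{u,\tilde u}(t,y)\le Ce^{-\lambda(t-y)},\label{eq:h1}\\
|h_{u,\tilde u}-h_{u_1,\tilde u_1}|(t,y)\le C(\eta+e^{-\lambda R/2})\quad\text{if }|u-u_1|,|\tilde u-\tilde u_1|\le\eta\text{ on }[y-R,t].\label{eq:h2}
\end{gather}
For a constant $N$ we write $k_{N,N}(t,s)=k_N(t-s)$, so that $\int k_N=-f'(N)$.

\begin{prop}\label{prop:layer}
There are $\epsilon>0$ and $\phi\in C^1(\R)$ such that $\phi=H\phi(\cdot+\epsilon)$, $\phi(\pm\infty)=N^\pm$, and $\phi'$ is positive, bounded and uniformly continuous. The function $\psi=\F\phi$ solves the same equation and has the same regularity, with $\psi'<0$ and $\psi(\pm\infty)=N^\mp$.
\end{prop}

\begin{proof}
\textbf{Step 1: A truncated problem.} Let $u\in\U$ be nondecreasing with limits $N^\pm$. Then so is $Hu$. Applying \eqref{eq:h1} to $u$ and its translates shows that $Hu$ is Lipschitz, uniformly in $u$, and strictly increasing where it exceeds $N^-$. So there is a unique $e(u)$ with $Hu(e(u))=N^*$, and it depends continuously on $u$.

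Let $\chi$ equal $N^-$ on $(-\infty,0]$ and $N^+$ on $[1,\infty)$, and be affine in between. For $j\ge1$ consider the map
\[
u\mapsto\max\big\{\chi(\cdot-j),\ \min\{Hu(\cdot+e(u)),\chi(\cdot+j+1)\}\big\}.
\]
It preserves the compact convex set of nondecreasing functions with a suitable Lipschitz bound which equal $N^\pm$ for $\pm x\ge j+1$. Schauder's theorem gives a fixed point $u_j$. With $e_j=e(u_j)$, we have $u_j(0)=N^*$ and $u_j\ge Hu_j(\cdot+e_j)$ on $[-j,\infty)$, with equality on $[-j,j]$.

Fix $N^-<a^-<N^*<a^+<N^+$ and points $x_j^-<0<x_j^+$ with $u_j(x_j^\pm)=a^\pm$. Since $Hu_j(0)\le N^*$ we have $e_j\ge0$. Since $a^+\ge Hu_j(x_j^++e_j)\ge f^2(a^+)-Ce^{-\lambda e_j}$ and $f^2(a^+)>a^+$, the $e_j$ are bounded. Along a subsequence $e_j\to\epsilon\ge0$.

\textbf{Step 2: The distance $x_j^+-x_j^-$ is bounded.} We use the counter-propagation idea of \cite{FZ}. Suppose the distance tends to infinity along a subsequence. Then we may assume that $u_j(x_j^\pm+\cdot)\to u^\pm$ locally uniformly. The limit $u^-$ solves $u=Hu(\cdot+\epsilon)$ on $[1,\infty)$. Its limit at $+\infty$ is a fixed point of $f^2$ in $[a^-,a^+]$, hence $N^*$. Likewise $u^+$ solves the equation on $(-\infty,-1]$ and $u^+(-\infty)=N^*$.

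Since $\int k_{N^*}*k_{N^*}=f'(N^*)^2>1$, \eqref{eq:h1} and \eqref{eq:h2} provide a probability density $J_*$, compactly supported in $(0,\infty)$, and $x_0$ such that $w^\pm=|u^\pm-N^*|$ satisfy
\[
w^\pm(x)\ge\int J_*(s)\,w^\pm(x+\epsilon-s)\dd s\qquad\text{for }\mp x\ge x_0 .
\]
Thus $w^\pm$ is a bounded supermartingale along the random walk with steps $\epsilon-s$, $s\sim J_*$, until the walk leaves that half-line.

The function $w^-$ is nonincreasing, and it is positive by \eqref{eq:h1}. If the mean step were $\le0$, the walk would leave $[x_0,\infty)$ almost surely. This would give $w^-\ge w^-(x_0)>0$, which is false at $+\infty$. So the mean step is positive, and in particular $\epsilon>0$. Now $u^+\ge Hu^+(\cdot+\epsilon)$ on $\R$, so by \eqref{eq:h1} there is no last point at which $u^+=N^*$; that is, $w^+>0$. The walk leaves $(-\infty,-x_0]$ almost surely, so $w^+\ge w^+(-x_0)>0$. This is false at $-\infty$.

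\textbf{Step 3: The limit.} A subsequence of $u_j$ therefore converges to a nondecreasing Lipschitz solution $\phi$ on $\R$ which takes the values $a^\pm$. Its limits must be $N^\pm$. If $\epsilon=0$, then $\phi=H\phi\le f^2(\phi)$, which fails where $\phi=a^-$. So $\epsilon>0$, and as above $\phi>N^-$ everywhere.

The difference quotients of $\phi$ converge to $\phi'$ in $L^1(\R)$. By the equation, \eqref{eq:h1} and \eqref{eq:h2}, they then converge uniformly, and $\phi'(x)=\int h_{\phi,\phi}(x+\epsilon,y)\phi'(y)\dd y>0$. Finally $\F$ commutes with $H$, so the same argument applies to $\psi$.
\end{proof}

We fix $\epsilon,\phi,\psi$ from now on, and put $Gu=Hu(\cdot+\epsilon)$ and $g_{u,\tilde u}(x,y)=h_{u,\tilde u}(x+\epsilon,y)$. All translates of $\phi$ and $\psi$ are fixed points of $G$. At both constants $N^\pm$ the kernel $g$ equals $J(x-y)$, where $J(s)=(k_{N^+}*k_{N^-})(s+\epsilon)$. The function
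\[
\Lambda(\theta)=\int J(s)e^{\theta s}\dd s\in(0,\infty]
\]
is convex and finite near $0$, and $\Lambda(0)=f'(N^+)f'(N^-)<1$. It tends to infinity as $\theta\to\pm\infty$, because $J>0$ on $(-\epsilon,\infty)$.

\begin{dfn}\label{def:kappa}
The constant $\kappa>0$ is the distance from $0$ to the nearest endpoint of the interval $\{\Lambda<1\}$. If $+\kappa$ is an endpoint, \emph{upstream} means to the left. Otherwise it means to the right.
\end{dfn}

To obtain sharp lifetimes we must know that the density has no slow mode which is invisible in $J$. This is the content of the next lemma.

\begin{lem}\label{lem:sharp}
For each $\theta\in(0,\kappa)$ there is $C$ such that $g_{\Phi,u}(x,y)\le Ce^{-\theta|x-y|}$ for $\Phi\in\{\phi,\psi\}$ and all $u\in\U$.
\end{lem}

\begin{proof}
Take $\theta<\theta_1<\kappa$ and $N\in\{N^-,N^+\}$. Since $\Lambda(\theta_1)<\infty$, the Laplace transform $\hat k_N(z)$ converges absolutely for $\operatorname{Re}z\ge-\theta_1$. The Hermite function
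\[
\zeta_z(v)=\frac1{\Gamma(z)}\int_0^\infty s^{z-1}e^{-s^2/2+s(v-bN)}\dd s
\]
extends to an entire function of $z$ and grows at most polynomially as $v\to-\infty$. It satisfies $\zeta_z''+(bN-v)\zeta_z'=z\zeta_z$ and $\zeta_z'=z\zeta_{z+1}$. Put $\mathcal A(z)=\int_{V_R}^{V_F}\zeta_{z+1}\dd v$. For a solution of \eqref{eq:linear} with $u\equiv N$,
\begin{equation}\label{eq:moment}
\frac{\mathrm d}{\mathrm dt}\int q\zeta_z=z\int q\zeta_z-z\mathcal A(z)\,\NN q .
\end{equation}
For $\operatorname{Re}z>0$ this gives $z\mathcal A(z)\widehat{\NN q}(z)=\int q(0)\zeta_z$. As $q(0)$ is arbitrary, $\mathcal A$ has no zeros there. Taking first $q(0)=P_N$ and then $q(0)=-P_N'$ we find
\[
\mathcal A(z)\,\hat k_N(z)=|b|f(N)\,\mathcal A(z+1),
\]
which is a form of the classical transfer function \cite{BH}. The identity extends to $\operatorname{Re}z\ge-\theta_1$. A zero $z$ of $\mathcal A$ in this half-plane would therefore produce zeros $z+1,z+2,\dots$, so there is none.

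If $e^{zt}q$ is a nonzero solution in $Y_0$, then $z\ne0$ by Lemma \ref{lem:linear}, and $\NN q\ne0$ by uniqueness for the ODE satisfied by $q$. So \eqref{eq:moment} gives $\mathcal A(z)=0$, whence $\operatorname{Re}z<-\theta_1$. By compactness, each nonzero spectral value of $U_N(1,0)$ has a finite-dimensional eigenspace invariant under the semigroup, and so it equals $e^z$ for such a solution. Therefore $\|U_N(t,0)\|_{Y_0\to Y_0}\le Ce^{-\theta_1t}$.

Outside a bounded interval $\Phi$ is as close as we wish to $N^+$ or $N^-$. Using \eqref{eq:duhamel} on time intervals of a fixed large length, we get $\|U_\Phi(t,s)\|_{Y_0\to Y_0}\le Ce^{-\theta_2(t-s)}$ for some $\theta_2>\theta$. The evolution in \eqref{eq:k} involves only the first index, so $k_{\Phi,u}(t,s)\le C(t-s)^{-1/2}e^{-\theta(t-s)}$ for every $u$. The lemma follows, since $\F\Phi$ is a translate of $\phi$ or $\psi$, and $g$ vanishes for $y>x+\epsilon$.
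\end{proof}

\section{The periodic solution with one transition per delay}\label{sec:periodic}

In this section we use the notation
\[
T_0=2d+\epsilon,\qquad\gamma=\tfrac12\min(\lambda,\kappa),\qquad e_d=e^{-\gamma d/2},\qquad\varpi(x)=1+e_d\cosh\gamma x,
\]
and the norm $\|w\|=\sup_\R|w|/\varpi$. This norm essentially sees only the interval $[-d/2,d/2]$. A translation by $a$ changes it by a factor of at most $e^{\gamma|a|}$.

\begin{prop}\label{prop:periodic}
For large $d$, equation \eqref{eq:nnlif} has a periodic solution $(p^d,\Pi_d)$ of period $T=2d+\epsilon+O(e_d)$. Up to $O(e_d)$, its firing rate $\Pi_d$ equals $\phi$ on $[-d/2,d/2]$ and $\psi(\cdot-d)$ on $[d/2,T-d/2]$.

There is $\mu>0$ with the following property for large $d$. If $N\in\U$, $\|N-\phi\|\le\mu$ and $|r_N(t)|\le\mu e^{-\lambda t}$ for $t\ge0$, then $|N(t)-\Pi_d(t+t_*)|\le Ce^{-ct/d}$ for some $t_*$ and all $t\ge0$.
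\end{prop}

\begin{proof}
\textbf{Step 1: Linearisation at the layer.} Let $L$ be the operator with kernel $g_{\phi,\phi}$, so that $L\phi'=\phi'$. By \eqref{eq:h1} and \eqref{eq:h2} there are $\rho<1$ and $R$ such that $Le^{ax}\le\rho e^{ax}$ for $|x|\ge R$ and $a\in\{0,\pm\gamma\}$. For large $C$, the function $w=\phi'-Ce^{-\gamma|x|}$ is negative on $[-R,R]$ and satisfies $w\le Lw\le\rho\sup w^+$ elsewhere. Hence $\phi'\le Ce^{-\gamma|x|}$, and the same holds for $|\psi'|$.

We use Harris's theorem in the form given in \cite{HM}. Suppose that a Markov kernel $\mathcal P$ and a function $V\ge0$ satisfy $\mathcal PV\le\rho V+C$. Suppose also that the measures $\mathcal P(x,\cdot)$ with $V(x)\le R'$ dominate a common measure of mass $c>0$, for some $R'>2C/(1-\rho)$. Then $\mathcal P^n$ converges geometrically to an invariant probability, as an operator for the norm $\sup|\cdot|/(1+V)$, with constants depending only on $\rho,C,c,R'$.

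Take $\mathcal Pz=L(z\phi')/\phi'$ and $V=\varpi/\phi'$. The sublevel sets of $V$ are bounded uniformly in $d$, and \eqref{eq:h1} gives a common minorant supported to their left. We obtain a linear functional $\pi$ such that, uniformly in $d$,
\begin{equation}\label{eq:gap}
\|L^nw-\pi(w)\phi'\|\le Ce^{-cn}\|w\|,\qquad|\pi(w)|\le C\|w\| .
\end{equation}

\textbf{Step 2: An approximate solution and a rough bound.} The function
\[
Q(t)=N^-+\sum_{j\in\Z}\big(\phi(t-jT_0)+\psi(t-d-jT_0)-N^+-N^-\big)
\]
is $T_0$-periodic. The functions $Q-\phi$, $Q'-\phi'$ and $Q(\cdot+d)-\psi$ are $O(e^{-\gamma(d-|t|)})$. By \eqref{eq:k1}, it follows that $\sup|r_Q|$, $\|Q-\phi\|$ and $\|Q'-\phi'\|$ are $O(e_d)$.

For $N,\tilde N\in\U$ put $w=\tilde N-N$, $E=\sup_{t\ge d/2}(|r_N|+|r_{\tilde N}|)$ and $D=\|w\|+E$. Then
\begin{equation}\label{eq:diff}
w(t)=-\int k_{N,\tilde N}(t-d,s)w(s)\dd s+(r_{\tilde N}-r_N)(t).
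\end{equation}
Induction over intervals of length $d$, starting from the values of $w$ on $(-\infty,d/2]$, gives
\begin{equation}\label{eq:rough}
|w(t)|\le C^{2+t/d}D\qquad(t\ge-d/2).
\end{equation}
Let $w_n=w(\cdot+nT_0)$, with $n\ge1$ fixed. We use \eqref{eq:rough} where $x+nT_0\ge-d/2$, and the inequality $\varpi(x+nT_0)\le4e^{-\gamma T_0}\varpi(x)$ elsewhere. As $d\to\infty$ this yields
\begin{equation}\label{eq:wn}
\|w_n\|\le C_nD,\qquad\|w_n\one_{|x|\ge0.6d}\|=o(1)D .
\end{equation}

\textbf{Step 3: Contraction up to a translation.} We claim that there is $C_0$ such that, for each $\sigma\in(0,1/8]$, there are $n_*$ and $C_\sigma$ with the following property. If $1/d$, $\|N-\phi\|$, $\|\tilde N-\phi\|$ and $E$ are small enough, then for some $a\in\R$
\begin{equation}\label{eq:squeeze}
\|w_{n_*}-a\phi'\|\le\sigma\|w\|+C_\sigma E,\qquad|a|\le C_0D .
\end{equation}
By \eqref{eq:gap} applied to $w_1$, it is enough to show that $\|w_{n+1}-Lw_n\|\le o(1)D+CE$ for each fixed $n\ge1$, as those four quantities tend to zero. On $|x|\ge0.7d$ both terms are $o(1)D\varpi$ by \eqref{eq:wn}.

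For $|x|\le0.7d$ we substitute \eqref{eq:diff} into itself at $t=x+(n+1)T_0\ge3d$. For $s<d/2$, \eqref{eq:diff} shows that $|r_{\tilde N}-r_N|(s)\le C\|w\|e^{\gamma(d/2-s)}$. So the residuals contribute at most $CE+Ce^{-\lambda d}\|w\|$. What remains is an integral of $w_n(y)$ against a kernel bounded by $Ce^{-\lambda|x-y|}$. Comparing with $Q$ through \eqref{eq:rough}, on $[-0.9d,0.9d]$ the translates of $N,\tilde N$ by $nT_0$ are $\phi+o(1)$, and their translates by $nT_0+d$ are $\psi+o(1)$. By Proposition \ref{prop:kernel} the kernel is thus $g_{\phi,\phi}(x,y)+o(1)$ for $y\ge-0.8d$. Since $\gamma<\lambda$, the claim follows.

\textbf{Step 4: Following a reference.} We call $Z\in\U$ a \emph{reference} if it is locally Lipschitz and there are times $0=s_0<s_1<\cdots$ such that, uniformly in $j$,
\begin{gather}
|s_{j+1}-s_j-n_*T_0|+\|Z(s_j+\cdot)-\phi\|+\sup_{t\ge d/2}|r_Z|=O(e_d),\label{eq:R1}\\
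\|Z'(s_j+\cdot)-\phi'\|\le\sigma_1:=1/(16C_0).\label{eq:R2}
\end{gather}
Given $N\in\U$, we define times $t_j$ recursively from $t_0=0$. Set
\[
D_j=\|N(t_j+\cdot)-Z(s_j+\cdot)\|,\qquad E_j=\sup_{t\ge t_j+d/2}|r_N|+\sup_{t\ge d/2}|r_Z| .
\]
If $D_j+E_j$ is small, apply \eqref{eq:squeeze} to $w=N(t_j+\cdot)-Z(s_j+\cdot)$, obtaining a number $a_j$. By \eqref{eq:R2} and the uniform continuity of $\phi'$,
\[
\|Z(s_j+n_*T_0+a_j+\cdot)-Z(s_j+n_*T_0+\cdot)-a_j\phi'\|\le2\sigma_1|a_j| .
\]
So $\|N(t_j+n_*T_0+\cdot)-Z(s_j+n_*T_0+a_j+\cdot)\|\le\frac14D_j+CE_j$. After a small translation, the choice $t_{j+1}=t_j+s_{j+1}-s_j-a_j$ gives
\begin{equation}\label{eq:follow}
D_{j+1}\le\tfrac12D_j+CE_j,\qquad|a_j|\le C_0(D_j+E_j).
\end{equation}
If $D_0+E_0$ is small, this can be repeated for all $j$.

\textbf{Step 5: An exact reference.} Let $S(t)=Q(t)-r_Q(d/2)\,(t-d/2+1)^+$ for $t\le d/2$, and $S(t)=\F S(t-d)$ for $t>d/2$. Then $S$ is continuous, and $\|S-Q\|=O(e_d)$ by \eqref{eq:rough}. Its Lipschitz constant grows by a bounded factor after each delay, so $\|S'\|\le C$. Since $Q$ is a reference, \eqref{eq:follow} shows that $S$ satisfies \eqref{eq:R1} with certain times $t_j$.

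To prove \eqref{eq:R2}, let $q_j=(S(t_j+\iota+\cdot)-S(t_j+\cdot))/\iota$ with $0<\iota\le e_d$. By \eqref{eq:squeeze} with $E=0$, we have $\|q_{j+1}-a\phi'\|\le3\sigma\|q_j\|$ for some $a$. By \eqref{eq:R1}, $\int_0^1q_{j+1}=\int_0^1\phi'+o(1)$, so $|a-1|\le C\sigma\|q_j\|+o(1)$. Therefore
\[
\|q_{j+1}-\phi'\|\le C\sigma\|q_j\|+o(1),\qquad\|q_0\|\le C,
\]
with $C$ independent of $\sigma$. We now fix $\sigma$ small enough to get $\|q_j-\phi'\|\le\sigma_1$ for all $j\ge1$. Thus $Z=S(t_1+\cdot)$ is a reference, with $r_Z=0$ on $[0,\infty)$. By \eqref{eq:rough} it is Lipschitz on $[-d/2,\infty)$, uniformly in $d$.

\textbf{Step 6: Conclusion.} Suppose that $\|N-Z\|\le\mu'$ and $|r_N(t)|\le\mu'e^{-\lambda t}$ for $t\ge0$, with $\mu'$ small. By \eqref{eq:follow}, $D_j+|a_j|\le C\mu'2^{-j}$, so $s_j-t_j$ converges geometrically to some $t_*=O(\mu')$. By \eqref{eq:rough} and the Lipschitz bound,
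\[
|N(t)-Z(t+t_*)|\le C\mu'e^{-ct/d}\qquad(t\ge0).
\]
By \eqref{eq:wn} for $w=Z-Q$, we may take $N=Z(\cdot+T_0)$ with $\mu'=O(e_d)$. Then, with $T=T_0-t_*$, the translates $Z(\cdot+nT)$ converge to a $T$-periodic function $\Pi_d$ with zero residual, and $|Z-\Pi_d|\le Ce_de^{-ct/d}$ for $t\ge1$. We set $p^d(t)=P_{\Pi_d}(t-d)$, and all the assertions follow.
\end{proof}

The function $S$ does not depend on $M$. Up to translation, neither does $\Pi_d$.

\section{Global perspective: classification and coarsening}\label{sec:global}

We say that a solution \emph{converges to $\Pi_d$} if, for some $t_*$, the quantity
\[
|N(t)-\Pi_d(t+t_*)|+\|p(t)-p^d(t+t_*)\|_X
\]
tends to zero exponentially as $t\to\infty$. We say that $N$ is \emph{$\nu$-close to $W_m$ at time $t$} if there is $a\in\R$ such that $|N(t+d\tau)-W_m(\tau-a)|\le\nu$ for all $\tau\in[0,2]$ at distance at least $\nu/m$ from the jumps $a+\frac1m\Z$.

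\begin{thm}[Classification]\label{thm:class}
Assume \eqref{eq:H} and let $B,\nu,l>0$. There is $d_0$ such that the following holds for $d\ge d_0$. Consider a solution of \eqref{eq:nnlif} with data of size at most $B$, such that $|N-N^*|\ge\nu$ on some interval of length $ld$ contained in $[-d,\infty)$. Then either
\begin{enumerate}
\item[(a)] the solution converges to $\Pi_d$, or
\item[(b)] there is an odd $m$ with $3\le m\le1/l$ such that $N$ is $\nu$-close to $W_m$ at all sufficiently large times.
\end{enumerate}
For each odd $m\ge3$ there are arbitrarily large $d$ for which some periodic solution is $\nu$-close to $W_m$ at all times.
\end{thm}

\begin{cor}\label{cor:third}
Assume \eqref{eq:H}.
\begin{enumerate}
\item If $l>1/3$ in Theorem \ref{thm:class}, the solution converges to $\Pi_d$. This statement is false for every $l<1/3$.
\item For each $\nu>0$ there is $d_0$, independent of the data, such that for $d\ge d_0$ every solution satisfies (a), or (b) with $l=\nu$, or else $\min_{[t,t+\nu d]}|N-N^*|<\nu$ for all large $t$.
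\end{enumerate}
\end{cor}

We now describe the way to the final state. Let $\beta\colon[-1,0]\to[0,\infty)$ be continuous and take the value $N^*$ at finitely many points. Let $\Sigma_0$ be the step function equal to $N^+$ where $\beta>N^*$ and to $N^-$ where $\beta<N^*$, extended to $\R$ by $\Sigma_0(\tau+1)=f(\Sigma_0(\tau))$. This is the pattern predicted by the firing rate sequence. Its jumps divide the circle $\R/\Z$ into an odd number $2j_*+1$ of arcs.

For $j=1,\dots,j_*$, let $l_j$ be the length of the shortest arc of $\Sigma_{j-1}$. Let $\Sigma_j$ be obtained by exchanging $N^+$ and $N^-$ on all the copies of that arc, which removes two jumps from the circle. We call $\beta$ \emph{generic} if the shortest arc is unique at each stage. This holds, for instance, if distinct sets of arcs of $\Sigma_0$ have distinct total lengths. In the generic case
\[
0=:l_0<l_1<\dots<l_{j_*}<l_{j_*+1}:=1 .
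\]

\begin{thm}[Coarsening]\label{thm:coarse}
Assume \eqref{eq:H} and let $\beta$ be generic. Consider solutions with $N^0(t)=\beta(t/d)$ and $p_0$ bounded in $X$. Let $0\le j\le j_*$, and let $n=n(d)$ be integers such that
\[
\lim_{d\to\infty}\frac{\log n}{\kappa d}\in(l_j,l_{j+1}).
\]
Then, as $d\to\infty$,
\[
N\big(n(2d+\epsilon)+d\tau\big)\longrightarrow\Sigma_j(\tau)
\]
locally uniformly away from the jumps of $\Sigma_j$. Moreover, for each large $d$ the solution converges to $\Pi_d$.
\end{thm}

\begin{rem}
If $j_*\ge1$, the pseudo-equilibria sequence is thus valid until time $\exp(\kappa l_1d+o(d))$ and no longer. The final pattern appears at time $\exp(\kappa l_{j_*}d+o(d))$. By \eqref{eq:residual} and \eqref{eq:duhamel}, where the firing rate tends to $N^\pm$ the density tends in $X$ to the pseudo-equilibrium with that firing rate.
\end{rem}

\subsubsection*{Two rules for the motion of phases}

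Consider a sequence of delays $d\to\infty$ and of solutions with data of size at most $B$. From now on a \emph{time} is a sequence $t=t(d)$ with $t/d\to\infty$. By \eqref{eq:residual}, Lemma \ref{lem:cycle} and repeated use of \eqref{eq:track},
\begin{equation}\label{eq:late}
N^--o(1)\le N(t)\le N^++o(1),\qquad|N(t+T_0)-GN(t)|\le Ce^{-\lambda t/2},
\end{equation}
uniformly as $d$ and $t/d$ tend to infinity.

\begin{dfn}
An open interval $I$ is a \emph{high phase} at time $t$ if $N(t+d\tau)$ tends to $N^+$ locally uniformly on $I+2\Z$, and to $N^-$ locally uniformly on $I+1+2\Z$. \emph{Low phases} are defined by exchanging $N^+$ and $N^-$.
\end{dfn}

Phases have length at most $1$. Phases of opposite types are disjoint, and the union of overlapping phases is a phase.

\begin{prop}[Persistence]\label{prop:persist}
Let $I$ be an open interval and let $t=t(d)$ be any sequence with $t+dI\subset[-d,\infty)$. Suppose that, on each compact subset of $I$, $N(t+d\,\cdot)-N^*$ is bounded below by a positive constant for large $d$. Then $I$ is a high phase at time $t+nT_0$ whenever $n\to\infty$ and $\limsup d^{-1}\log n<\kappa|I|$. The symmetric statement holds for low phases.
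\end{prop}

\begin{prop}[Invasion]\label{prop:invade}
Let $I$ be a phase at time $t$, let $0<l'<|I|$ and let $\sigma>\kappa l'$. Along a subsequence there are $0\le n\le e^{\sigma d}$ such that the following holds at time $t+nT_0$. There is a phase $I'\supset I$ of the same type, and the interval of length $l'$ adjacent to $I'$ on the upstream side is a phase of the opposite type.

Suppose in addition that $l'>1/2$ and that the low phase of this pair is the one on the left. Then for any $\mu>0$ we have $\|N(t'+\cdot)-\phi\|\le\mu$ at some time $t'$, along a subsequence.
\end{prop}

We prove both rules with the same barriers. We write the proofs for a high phase, with upstream meaning left. The other cases follow by reversing inequalities or reflecting $x$, since the properties of $G$ used below are symmetric.

Fix $0<\theta<\kappa<\theta'$ and $0<\underline l<\bar l<|I|$, and put
\[
\omega(x)=\cosh\theta x,\qquad\delta_*=e^{-\theta\underline ld}.
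\]
By convexity $\Lambda(\theta')>1$. So, for small $\iota>0$, the kernel $J_0=(1-\iota)J\one_{[\iota-\epsilon,1/\iota]}$ satisfies $\int J_0(s)e^{\theta's}\dd s\ge1$. Fix $\rho_1$ with $\max\Lambda(\pm\theta)<\rho_1<1$. We take $\eta>0$ as small as we wish, then $R$ large and then $\delta_0$ small, so that the following hold for $\Phi\in\{\phi,\psi\}$ and $u\in\U$.
\begin{enumerate}
\item[(G1)] $\Phi$ is within $\eta/2$ of its limits for $|x|\ge R/2$, and $\delta_0\omega(2R+1)\le\eta/2$.
\item[(G2)] For all $x$, $\int g_{\Phi,u}(x,y)\omega(y)\dd y\le C\omega(x)$ and $g_{\Phi,u}(x,y)\ge c\one_{|x-y|\le\epsilon/2}$.
\item[(G3)] If $|x|\ge R$ and $|u-\Phi|\le\eta$ on $[x-R,x+R]$, then $\int g_{\Phi,u}(x,y)\omega(y)\dd y\le\rho_1\omega(x)$ and $g_{\Phi,u}(x,y)\ge J_0(x-y)$.
\item[(G4)] If $u\ge N^+-\eta$ on $[x-R,x+R]$, then $Gu(x)\ge N^+-\eta+\delta_0$.
\end{enumerate}
Property (G2) follows from \eqref{eq:h1} and from Lemma \ref{lem:sharp} with an exponent in $(\theta,\kappa)$. That lemma also makes the contribution of large $|x-y|$ to (G3) uniformly small. For bounded $|x-y|$, \eqref{eq:h2} makes $g_{\Phi,u}(x,y)$ uniformly close to $J(x-y)$, and $J*\omega\le\max\Lambda(\pm\theta)\,\omega$. This proves (G3). Property (G4) holds because $f^2(N^+-\eta)>N^+-\eta$.

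Given a time $t$, let $u_n(x)=N(t+nT_0+x)$. By \eqref{eq:late}, on any window $|x|\le Cd$ we have, for large $d$ and all $n\ge0$,
\begin{equation}\label{eq:window}
N^--\eta/2\le u_n\le N^++\eta/2,\qquad|u_{n+1}-Gu_n|\le\delta_*^2 .
\end{equation}
Write $\Phi_1=\phi$ and $\Phi_2=\psi$. A \emph{fence} for $u_n$ consists of ends $\xi_1,\xi_2=O(d)$ with $\xi_2-\xi_1\ge\bar ld$, and errors $\delta_1,\delta_2\in[\delta_*,\delta_0]$, such that
\begin{gather}
u_n\ge\Phi_i(\cdot-\xi_i)-\delta_i\,\omega(\cdot-\xi_i)\quad\text{on }\R\qquad(i=1,2),\label{eq:fence1}\\
u_n\ge N^+-\eta\quad\text{on }[\xi_1+R,\xi_2-R].\label{eq:fence2}
\end{gather}
A \emph{surplus} is a function $0\le z\le\eta$, supported within distance $\underline ld$ of $\xi_1$, which can be added to the right-hand side of \eqref{eq:fence1} for $i=1$.

\begin{lem}\label{lem:fence}
If $\delta_0$ is small and $d$ is large, there is $\rho<1$, independent of $d$, with the following property. If $u_n$ has a fence, then $u_{n+1}$ satisfies \eqref{eq:fence1} and \eqref{eq:fence2} with errors $\max(\rho\delta_i,\delta_*)$ and with ends moved by at most $C\delta_i$.

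If $z$ is a surplus for $u_n$, then each of the functions $(J_0*z)\one_{|x-\xi_1|\ge R}$ and $c\one_{[-\epsilon/2,\epsilon/2]}*z$, restricted to $|x-\xi_1|\le\underline ld-1$, is a surplus for $u_{n+1}$.
\end{lem}

\begin{proof}
Consider $i=1$; the other end is treated in the same way, with $z=0$. Translate so that $\xi_1=0$, and let $\tilde u=\min(u_n,\phi+\eta)$. Then $\tilde u-\phi\ge z-\delta_1\omega$ on $\R$. Moreover $|\tilde u-\phi|\le\eta$ for $|x|\le\bar ld-R$. Indeed, this follows from \eqref{eq:window} and (G1) for $x\le-R$, from \eqref{eq:fence1} and (G1) for $|x|\le R$, and from \eqref{eq:fence2} for $x\ge R$.

Since $Gu_n\ge G\tilde u$ and $G\phi=\phi$, properties (G2) and (G3) give
\[
u_{n+1}\ge\phi-(\rho_1+\delta_1)\delta_1\omega-C\delta_1\one_{[-R,R]}+z'
\]
for $|x|\le\bar ld-2R$, where $z'$ is either of the proposed surpluses. For larger $|x|$ the inequality is trivial, since there $z'=0$ and $\rho_1\delta_*\omega\ge M$. As $\phi'>0$, the term $C\delta_1\one_{[-R,R]}$ is absorbed by moving $\phi$ to the right by $O(\delta_1)$. Moving $\omega$ by the same amount changes it by a factor $1+O(\delta_1)$. This proves \eqref{eq:fence1}. We have $z'\le\eta$ because both kernels have mass at most $1$, after decreasing $c$ if necessary.

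Finally, \eqref{eq:fence2} holds on $[\xi_1+2R,\xi_2-2R]$ by (G4). On the two remaining pieces it follows from the new inequalities \eqref{eq:fence1} and (G1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:persist}]
Apply \eqref{eq:track} a number of times which tends to infinity slowly enough, and slower than $n$. By Lemma \ref{lem:cycle}, we may then assume that $t$ is a time and that $u_0(d\,\cdot)\to N^+$ locally uniformly on $I$.

Choose fixed points $\xi_1/d,\xi_2/d\in I$ at distance greater than $\bar l$, and take $\delta_1=\delta_2=\delta_0$. This is a fence for $u_0$: within a distance $cd$ of $\xi_i$ we have $u_0\ge N^+-\delta_0$, and elsewhere $\delta_0\omega(\cdot-\xi_i)\ge M$. By Lemma \ref{lem:fence}, in $n$ steps the ends move by at most $C+Cn\delta_*$. This is bounded if $\theta\underline l$ is close enough to $\kappa|I|$.

Since $\eta$ and $|I|-\bar l$ are arbitrarily small, \eqref{eq:fence2} shows that $u_n(d\,\cdot)\to N^+$ locally uniformly on $I$. The same holds with $n-j$ in place of $n$, for each fixed $j$. Together with \eqref{eq:track} this gives the limits on all the integer translates of $I$.
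\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:invade}]
Choose the parameters so that $\theta'l'<\min(\sigma,\theta\underline l)$, and put $D=l'd$. Start from the fence of the previous proof. After $O(d)$ steps both errors equal $\delta_*$. In the coordinate centred at the current end $\xi_1$, the function
\[
z_0=\min\big(\eta,(u_n-\phi)^+\big)\one_{[-D,R]}
\]
is a surplus. We show that if $\int z_0\ge1/d$, the end $\xi_1$ can be advanced to the left.

\textbf{Step 1: The surplus reaches the layer.} During $O(d)$ steps the ends move by $o(1)$. By Lemma \ref{lem:fence}, the functions defined by $z_{j+1}=\one_{[-D-2,-R-1]}\,(J_0*z_j)$ are therefore surpluses at the successive steps. Let
\[
\chi(x)=e^{\theta'x}-e^{-\theta'(D+2)},\qquad y_j=\int z_j\chi .
\]
We have $\int J_0(s)\chi(x+s)\dd s\ge\chi(x)$, and $\chi\le0$ to the left of $-D-2$. So only the truncation on the right can decrease $y_j$. Since $J_0$ has compact support, there is $R_1$ such that
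\[
y_{j+1}\ge y_j-C\int_{-R_1}^Rz_j .
\]
Now $y_0\ge ce^{-\theta'D}/d$, while $y_j\le Cd\,\Lambda(0)^j$ falls below $y_0/2$ after $O(d)$ steps. Hence $\int_{-R_1}^Rz_j\ge ce^{-\theta'D}/d^2$ for some $j=O(d)$.

Let $R_2$ be a large constant, to be chosen. A bounded number of further steps, using the second surplus of Lemma \ref{lem:fence}, produce a surplus $z$ with
\[
z\ge\bar z:=c(R_2)\,e^{-\theta'D}/d^2\qquad\text{on }[-R_2,R_2].
\]

\textbf{Step 2: The end advances.} Centre the coordinate at the current end again, and put $s=\bar z/\|\phi'\|_\infty$. Then
\[
\phi+z\ge\phi(\cdot+s)-\bar z\,\omega/\omega(R_2-1).
\]
So we may move $\xi_1$ to the left by $s$, if we raise its error to $2\delta_*+2\bar z/\omega(R_2-1)$. Condition \eqref{eq:fence2} is preserved, by (G1). After $O(d)$ further steps the error is again $\delta_*$.

All the steps of this round move $\xi_1$ back by at most $C\bar z/\omega(R_2-1)+O(d\delta_*)$, with $C$ independent of $R_2$. We fix $R_2$ so that the first term is at most $s/4$. The second is $o(s)$, because $\theta'l'<\theta\underline l$. Thus one round takes $O(d)$ steps, advances $\xi_1$ by at least $s/2$, and moves $\xi_2$ by $O(d\delta_*)$.

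\textbf{Step 3: The process stops.} Repeat the round as long as $\int z_0\ge1/d$. The end cannot advance by $d$. Otherwise $N\ge N^+-\eta>N^*$ on an interval of length at least $(1+\bar l/2)d$, which contradicts \eqref{eq:track}. So the process stops at some $n\le Cd^4e^{\theta'D}$, and by then $\xi_2$ has moved by $O(1)$.

At that step $\int_{-D}^R(u_n-\phi)^+\le M/(\eta d)$, while $u_n-\phi\le\eta$ on $[R,2d]$ by \eqref{eq:window}. We apply $G$ once more and use $g(x,y)\le Ce^{-\lambda|x-y|}$. Together with \eqref{eq:fence1}, this gives
\begin{align*}
|u_{n+1}-\phi|&=o(1)&&\text{on }[-D+\sqrt d,-\sqrt d],\\
|u_{n+1}-\phi|&\le C\eta+o(1)&&\text{on }[-D+\sqrt d,D-\sqrt d],
\end{align*}
with $C$ independent of $\eta$. If $l'>1/2$, the second line gives $\|u_{n+1}-\phi\|\le C\eta+o(1)$, which is the last assertion.

Return to the original coordinate and pass to a subsequence along which $\xi_1/d\to a_1$ and $\xi_2/d\to a_2\in I$. Wait $\lfloor d\rfloor$ more steps. By Proposition \ref{prop:persist}, $(a_1-l',a_1)$ is then a low phase, while $(a_1,a_2)$ and $I$ are high phases. Hence $a_1\le\inf I$, and we take $I'=(a_1,\sup I)$.
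\end{proof}

\subsubsection*{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:class}]
We may assume that $\nu\le\frac1{10}$ and $2\nu\le|N^\pm-N^*|$. It is enough to show that every sequence of solutions as in the statement, with $d\to\infty$, has a subsequence along which (a) or (b) holds.

\textbf{Step 1: The longest phase.} Let $l^*$ be the supremum of the lengths of all intervals which are phases at some time, along some subsequence. By Proposition \ref{prop:persist}, $l\le l^*\le1$. Choose $\iota\in(0,l^*/2)$ such that $(l^*-\iota,l^*)$ contains no reciprocal of an integer. Take a phase $I_0$ longer than $l^*-\iota$, an integer $j_1>2/l^*$, and numbers
\[
|I_0|=l'_0>l'_1>\dots>l'_{j_1}>l^*-\iota .
\]
For $j=1,\dots,j_1$ in turn, apply Proposition \ref{prop:invade} to $I_{j-1}$, with $l'=l'_j$ and $\sigma<\kappa l'_{j-1}$. Call $I_j$ the opposite phase which it produces. The phases constructed earlier persist in the meantime, since their lengths are at least $l'_{j-1}$.

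We reach a time $t_1$ at which there is a chain of adjacent phases of alternating types, with lengths in $(l^*-\iota,l^*]$. It extends more than one unit upstream of its first junction. By the definition of a phase, the point one unit upstream of that junction is again a junction, with the two types exchanged. So an odd number $m$ of consecutive lengths add up to $1$, and $1/m\in(l^*-\iota,l^*]$. It follows that $l^*=1/m$, and that these $m$ lengths all equal $1/m$. Thus $m\le1/l$, and $N(t_1+d\,\cdot)$ tends to a translate of $W_m$ away from its jumps.

\textbf{Step 2: The case $m=1$.} Apply the last assertion of Proposition \ref{prop:invade}, with $l'=3/4$, to a phase of length $1$ of the appropriate type. By \eqref{eq:residual}, Proposition \ref{prop:periodic} applies to $N(t'+\cdot)$, and the firing rate converges. The density converges too, by \eqref{eq:residual} and \eqref{eq:duhamel}. So (a) holds.

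\textbf{Step 3: The case $m\ge3$.} Suppose that, along a subsequence, $N$ fails to be $\nu$-close to $W_m$ at some instant after $t_1$. Let $t_2$ be such an instant, within distance $1$ of their infimum. By persistence, $t_2-t_1>e^{0.5\kappa d/m}$ for large $d$. Hence $N$ is $\nu$-close to $W_m$ at
\[
t_3=t_2-\lfloor e^{0.4\kappa d/m}\rfloor T_0 .
\]
Along a subsequence, at time $t_3+\lfloor d\rfloor T_0$ there are then $m$ alternating phases per unit length. Their lengths are at least $0.8/m$, and the gaps between them are at most $0.2/m$.

Apply Proposition \ref{prop:invade} to $m$ consecutive ones in turn, with $l'=0.3/m$ and $\sigma=0.35\kappa/m$. The upstream neighbour persists, so the enlarged phase does not enter it. The new opposite phase is longer than the gap, so it overlaps that neighbour, and the gap is closed.

In the end, $m$ adjacent phases fill each unit length. None is longer than $l^*=1/m$, so they form a translate of $W_m$. This pattern persists until time $t_2$, a contradiction. So (b) holds.

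\textbf{Step 4: Every odd $m$ occurs.} Let $T'$ be the period of $\Pi_{d'}$. Then $\Pi_{d'}$ also has zero residual for the delay $d=d'+\frac{m-1}2T'$, and $d/d'\to m$. By Proposition \ref{prop:periodic}, it is $\nu$-close to $W_m$ at all times when $d'$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:third}]
If $l>1/3$, alternative (b) is empty. The periodic solutions of Step 4 with $m=3$ have data of size at most $B_0$. They keep a fixed distance from $N^*$ on intervals of length $(1/3-o(1))d$, and they do not converge to $\Pi_d$. This proves part 1.

For part 2, suppose that the last alternative fails. Restart the solution late enough for its data to have size at most $B_0$, by Lemma \ref{lem:reduction}. Then apply Theorem \ref{thm:class} with $B=B_0$ and $l=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
\textbf{Step 1: Merging.} Let $I_1,I_2$ be phases of the same type at time $t$, separated by a gap of length $a\ge0$, and let $\kappa a<\sigma<\kappa\min(|I_1|,|I_2|)$. We claim that their convex hull is a phase at time $t+\lfloor e^{\sigma d}\rfloor T_0$.

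Apply Proposition \ref{prop:invade} to the downstream one, with $a<l'<\sigma/\kappa$ and an exponent smaller than $\sigma$. The opposite phase of length $l'$ meets neither $I_1$ nor $I_2$, which persist, and it does not fit between them. So it lies upstream of both, and $I'$ contains their convex hull. The hull then persists until the stated time. This argument applies to every subsequence, so the claim holds for the whole sequence.

\textbf{Step 2: Induction on $j$.} Let $l=\lim(\log n)/(\kappa d)$. By Proposition \ref{prop:persist}, each component of $\{\tau\in(-1,0):\beta(\tau)\ne N^*\}$ is a phase at time $\lfloor d\rfloor T_0$, and so are its integer translates. By Step 1 with $a=0$ and $\sigma$ arbitrarily small, adjacent ones of the same type merge. So the intervals of constancy of $\Sigma_0$ become phases. Their lengths are at least $l_1$, and persistence gives the case $j=0$.

Assume the case $j-1$, and let $l\in(l_j,l_{j+1})$. Start from a time at which the pattern is $\Sigma_{j-1}$. The two neighbours of the shortest arc are longer than $l_j$. By Step 1 they merge, with an exponent $\sigma<\kappa l$ slightly above $\kappa l_j$. All the arcs of $\Sigma_j$ have length at least $l_{j+1}>l$, so they persist until time $nT_0$. This is the case $j$.

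Finally, $\Sigma_{j_*}$ has a phase of length $1$, so Corollary \ref{cor:third} gives convergence to $\Pi_d$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For $b<b^*$, $V_R+V_F\ge0$ and large delay, we have found the following behaviour.
\begin{enumerate}
\item The pseudo-equilibria sequence turns a history with finitely many crossings of $N^*$ into a pattern of high and low phases. The network retains this pattern for a time exponential in the delay.
\item A generic pattern then loses its phases in order of length, on time scales fixed by the single constant $\kappa$.
\item Among the continuum of patterns allowed by the discrete system, only the equally spaced ones can last forever. One phase longer than a third of the delay is enough to select the slowest of them.
\end{enumerate}

Several questions remain open. In alternative (b) we prove permanent closeness to a square wave, but not convergence to an exactly periodic solution. We do not describe the last class in Corollary \ref{cor:third}, which contains the steady state and the oscillations much faster than the delay. Our thresholds $d_0$ are not explicit. Finally, the reflection argument requires $bN\le(V_R+V_F)/2$, so excitatory networks and networks with a strong external drive are not covered.

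\appendix
\section{Appendix: Auxiliary calculations}

Smoothing estimates of the following kind appear in \cite{CGGS,local}. A Doeblin--Harris argument for time-dependent inputs, in a weighted $L^1$ space, is given in \cite{RS}. We include the proof for our norms.

\begin{proof}[Proof of Lemma \ref{lem:linear}]
\textbf{Step 1: Short times.} Take $s=0$. Let $\mathcal S(t)$ be the semigroup of $\p_v^2+\p_v((v-V_F)\,\cdot)$ with the Dirichlet condition at $V_F$. In coordinates centred at $V_F$ its kernel is $\mathcal G_t(x-e^{-t}y)-\mathcal G_t(x+e^{-t}y)$, where $\mathcal G_t$ is the centred Gaussian density of variance $1-e^{-2t}$. Equation \eqref{eq:linear} is equivalent to
\[
q(t)=\mathcal S(t)q_0+\int_0^t\mathcal S(t-r)\big[(V_F-bu(r))\p_vq(r)+\NN q(r)\,\delta_{V_R}\big]\dd r .
\]
Put $|q|_t=\sup_v\exp(-e^tv)|q(v)|$ and $\Theta_t=\mathcal S(t)\delta_{V_R}$. For $0\le r<t\le1$ the explicit kernel gives
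\begin{gather*}
|\mathcal S(t-r)q|_t+(t-r)^{1/2}|\p_v\mathcal S(t-r)q|_t\le C|q|_r,\qquad|\p_v\Theta_t(V_F)|\le C,\\
t^{1/2}|\Theta_t(v)|+t|\p_v\Theta_t(v)|+\int_0^1|\p_v\Theta_r(v)|\dd r\le Ce^{3v}.
\end{gather*}
Let $y_1=\sup_{r\le t}r^{1/2}|\NN q(r)|$ and $y_2=\sup_{r\le t}r^{1/2}|\p_vq(r)|_r$. Splitting the reset integral at $t/2$, we obtain
\[
y_1\le C\|q_0\|_Y+Ct^{1/2}(y_1+y_2),\qquad y_2\le C\|q_0\|_Y+Ct^{1/2}y_2+Cy_1 .
\]
For small $t$ the integral equations for the pair $(\NN q,\p_vq)$ are thus a contraction in the norm $2Cy_1+y_2$. Iterating, we get a unique solution, with
\begin{equation}\label{eq:short}
|q(t)|_t+t^{1/2}|\p_vq(t)|_t\le C\|q_0\|_Y\qquad(0<t\le1).
\end{equation}
If $q_0\in X$, then $\|\p_v\mathcal S(t)q_0\|_\infty\le C\|q_0'\|_\infty$. The same formula then bounds first $\NN q$, and next $\|\p_vq\|_\infty$, by $C\|q_0\|_X$.

The solution is a sum of solutions of the Dirichlet problem without reset, each fed at $V_R$ by the flux of the previous one. So it preserves sign. It also conserves mass, and hence does not increase the $L^1$ norm.

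\textbf{Step 2: Long times.} Let $U=U_u(s+1,s)$. By \eqref{eq:short}, both $|Uq|$ and $|\p_vUq|$ are at most $Ce^{2v}\|q\|_Y$. This gives compactness and, by interpolation,
\[
\|Uq\|_Y\le\tfrac12\|q\|_Y+C_1\|q\|_{L^1}.
\]
So the operators $U_u(t,s)$ are uniformly bounded on $Y$.

Let $q\in Y_0$. If $\|q\|_Y>4C_1\|q\|_{L^1}$, then $\|Uq\|_Y\le\frac34\|q\|_Y$. Otherwise a fixed compact interval in $(-\infty,V_F)$ carries half the mass of each of $q^+$ and $q^-$. On a slightly larger interval the drift is bounded, so the Dirichlet Green function at time $1$ has a uniform positive lower bound on the smaller one \cite{Ar}. Hence $Uq^+$ and $Uq^-$ have a common part of mass $c\|q\|_{L^1}$, and $\|Uq\|_{L^1}\le(1-c)\|q\|_{L^1}$.

In both cases $U$ contracts the norm $\|q\|_{L^1}+\frac c{2C_1}\|q\|_Y$ by a fixed factor. This gives exponential decay on $Y_0$. The derivative bounds follow by applying \eqref{eq:short} on the last unit of time.
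\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BH} N. Brunel and V. Hakim. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. \emph{Neural Comput.} 11 (1999).
\bibitem{CCP} M. J. Cáceres, J. A. Carrillo and B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.} 1 (2011).
\bibitem{CR} J. A. Carrillo and P. Roux. Nonlinear partial differential equations in neuroscience: from modelling to mathematical theory. arXiv:2501.06015.
\bibitem{CCR} M. J. Cáceres, J. A. Cañizo and A. Ramos-Lora. Sequence of pseudo-equilibria describes the long-time behaviour of the NNLIF model with large delay. arXiv:2403.00971.
\bibitem{CGGS} J. A. Carrillo, M. d. M. González, M. P. Gualdani and M. E. Schonbek. Classical solutions for a nonlinear Fokker--Planck equation arising in computational neuroscience. \emph{Comm. Partial Differential Equations} 38 (2013).
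\bibitem{CRSS} M. J. Cáceres, P. Roux, D. Salort and R. Schneider. Global-in-time classical solutions and qualitative properties for the NNLIF neuron model with synaptic delay. arXiv:1806.01934.
\bibitem{Bh} D. Bhattacharya. Global contraction and relaxation in inhibitory noisy integrate-and-fire networks. arXiv:2612.15302.
\bibitem{flux} Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals. Preprint, arXiv:2612.25111.
\bibitem{local} M. J. Cáceres, J. A. Cañizo and A. Ramos-Lora. On the asymptotic behavior of the NNLIF neuron model for general connectivity strength. arXiv:2401.13534.
\bibitem{IRSS} K. Ikeda, P. Roux, D. Salort and D. Smets. Theoretical study of the emergence of periodic solutions for the inhibitory NNLIF neuron model with synaptic delay. \emph{Math. Neurosci. Appl.} 2 (2022).
\bibitem{RS} C. Rieutord and D. Salort. Asymptotic dynamics of inhibitory networks for the NNLIF model in the large-delay limit. arXiv:2606.17611.
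\bibitem{AS} D. Angeli and E. D. Sontag. Monotone control systems. \emph{IEEE Trans. Automat. Control} 48 (2003).
\bibitem{MPN} J. Mallet-Paret and R. D. Nussbaum. Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation. \emph{Ann. Mat. Pura Appl.} 145 (1986).
\bibitem{Ni} M. Nizette. Stability of square oscillations in a delayed-feedback system. \emph{Phys. Rev. E} 70 (2004).
\bibitem{GMP} C. Grotta-Ragazzo, C. P. Malta and K. Pakdaman. Metastable periodic patterns in singularly perturbed delayed equations. \emph{J. Dynam. Differential Equations} 22 (2010).
\bibitem{MP} J. Mallet-Paret. Morse decompositions for delay-differential equations. \emph{J. Differential Equations} 72 (1988).
\bibitem{CP} J. Carr and R. L. Pego. Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$. \emph{Comm. Pure Appl. Math.} 42 (1989).
\bibitem{Ch04} X. Chen. Generation, propagation, and annihilation of metastable patterns. \emph{J. Differential Equations} 206 (2004).
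\bibitem{FM} P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. \emph{Arch. Rational Mech. Anal.} 65 (1977).
\bibitem{Ch97} X. Chen. Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations. \emph{Adv. Differential Equations} 2 (1997).
\bibitem{Si} D. Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} 35 (1978).
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Prékopa--Leindler theorems. \emph{J. Funct. Anal.} 22 (1976).
\bibitem{FZ} J. Fang and X.-Q. Zhao. Bistable traveling waves for monotone semiflows with applications. \emph{J. Eur. Math. Soc.} 17 (2015).
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkhäuser, 2011.
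\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).
\end{thebibliography}

\end{document}
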